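\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Fact}[Theorem]{Fact}
\newtheorem{Example}[Theorem]{Example}
\newenvironment{Proof}{\par\noindent{\sc Proof.}}{\hspace*{\fill}$\Box$\par\medskip}

\newcommand{\ovr}[1]{\overline{#1}}
\newcommand{\ecl}{\{\}}
\newcommand{\at}{\mathit{at}}
\newcommand{\Mod}{\mathit{Mod}}
\newcommand{\ok}{G^{ok}}
\newcommand{\bad}{G^{\bot}}
\newcommand{\cthr}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RES}{\mathrm{RES}}

\title{Paraconsistency, infinitary resolution and compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Walicki and Dyrkolbotn interpret inconsistent propositional theories by certain semikernels of digraphs. For finitely branching digraphs, they show that these semikernels all leave the same atoms undefined, and that resolution without weakening identifies these atoms. We prove this for all digraphs, and for all sets of nonempty clauses of any lengths, using one infinitary resolution rule and still no weakening. We also study the rank of inferences, that is, the number of their main premises. Rank one suffices if only countably many vertices branch infinitely, while finite ranks fail on a digraph with $\aleph_1$ vertices. For regular uncountable $\delta$ and any $\kappa\geq\delta$, ranks below $\kappa$ suffice for all digraphs with out-degrees below $\delta$ if and only if $\kappa$ is $\delta$-strongly compact.
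\end{abstract}

\section{Introduction}

An inconsistent theory often has a part which the inconsistency does not affect. Walicki and Dyrkolbotn \cite{WD} make this precise by writing theories as digraphs and choosing certain semikernels as their models. By their main theorem, all models of a theory leave the same set of atoms without a truth-value. They show further that these are the atoms $x$ for which resolution proves both $x$ and $\neg x$, and they deduce a completeness theorem for the resulting paraconsistent logic.

Their setting is finitary, so each statement refers to finitely many others and Yablo's paradox is out of reach. The uniqueness argument does not depend on this restriction, but the connection with provability does. Infinitary resolution was studied earlier by Walicki \cite{RIP}, but without this semantics, and its completeness has, as far as we know, been established only under countability assumptions.

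We remove all restrictions on branching and cardinality. The main Theorem \ref{main} shows that every digraph has models, and that the atoms left undefined by any model are exactly those which are both provable and refutable by one infinitary resolution rule. The theorem holds for arbitrary sets of nonempty clauses and yields completeness for the paraconsistent consequence relation. The rule is a clausal form of the infinite distributive law, whose role in classical infinitary logic is well known \cite{Karp}. The classical completeness argument, however, uses weakening, and weakening lets an inconsistent theory prove everything. The main new step, Lemma \ref{key}, derives by resolution alone the clauses which that argument would obtain by weakening.

The rule has a parameter, its rank, measuring how much distributivity it uses. Rank one uses none. It suffices for digraphs of any size with countably many infinitely branching vertices, Theorem \ref{few}, and ``countably many'' cannot be replaced by ``$\aleph_1$''. When instead the out-degrees are kept below a regular uncountable $\delta$, ranks below a cardinal $\kappa\geq\delta$ suffice exactly when $\kappa$ is $\delta$-strongly compact, Theorem \ref{compact}.

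Section \ref{syntax} recalls the definitions of \cite{WD}, allowing infinite clauses. Section \ref{semantics} identifies their models with the maximal autarkies known from satisfiability theory. Section \ref{reasoning} introduces the rule and proves the main theorem. Section \ref{bounded} treats bounded ranks, and Section \ref{relevance} notes which relevance properties survive. We work in ZFC.

\section{Digraphs as infinitary syntax}\label{syntax}

By a graph we mean a digraph $\langle G,A_G\rangle$ of any cardinality, with loops allowed. For $X\subseteq G$, the sets of out-neighbours and in-neighbours of vertices in $X$ are $A_G(X)$ and $A^-_G(X)$, and $A^-_G[X]=X\cup A^-_G(X)$. A vertex $x$ is read as a statement denying all its out-neighbours,
\begin{equation}\label{gnf}
x\leftrightarrow\bigwedge_{y\in A_G(x)}\neg y .
\end{equation}
An assignment satisfies all these equivalences iff its true vertices form a \emph{kernel}, a set $K$ with $A^-_G(K)=G\setminus K$. Every infinitary propositional theory is equisatisfiable with one of this form; see \cite{Cook,BGW}.

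A \emph{semikernel} \cite{NL} is a set $S$ with $A_G(S)\subseteq A^-_G(S)\subseteq G\setminus S$. We call it \emph{closed} if $A^-_G(A^-_G[S])\subseteq A^-_G[S]$. Following \cite{WD}, $\Mod(G)$ consists of those closed semikernels $S$ for which $A^-_G[S]$ is maximal under inclusion.

\begin{Example}\label{yablo}
Let $\mathbf Y$ have the edges $a'\rightleftarrows a\leftarrow b\rightarrow y_0$, together with Yablo's edges $y_i\to y_j$ for $i<j<\omega$. No semikernel $S$ contains $y_i$, for $y_{i+1}$ would need an edge to some $y_j\in S$, and $y_i\to y_j$. Then no semikernel contains $b$ either. Of the two nonempty semikernels, $\{a\}$ and $\{a'\}$, only the first is closed. It is the only model, and it leaves exactly the $y_i$ undefined.
\end{Example}

It is convenient to work with clauses. Given a set $G$ of atoms, a \emph{literal} is $x$ or $\ovr x$, for $x\in G$, with $\ovr{\ovr x}=x$. For a set $L$ of literals, $\ovr L=\{\ovr l\mid l\in L\}$, and $\at(L)$ is the set of atoms occurring in $L$. A \emph{clause} is any set of literals, read disjunctively. The empty clause is $\ecl$, and a unit clause $\{l\}$ is also written $l$. For a clause $C$, let $C^-=\{\{\ovr c\}\mid c\in C\}$. A \emph{theory} is any set $\Gamma$ of nonempty clauses. The theory of a graph, equivalent to (\ref{gnf}), is
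\[
\cthr(G)=\{\{x\}\cup A_G(x)\mid x\in G\}\ \cup\ \{\{\ovr x,\ovr y\}\mid x\in G,\ y\in A_G(x)\}.
\]
Its infinite clauses come from the vertices of infinite out-degree.

A \emph{valuation} is a set $\alpha$ of literals, those regarded as true, with $\alpha\cap\ovr\alpha=\emptyset$. It is \emph{total} if $\at(\alpha)=G$. It \emph{touches} a clause $C$ if $\at(\alpha)\cap\at(C)\neq\emptyset$, and it \emph{meets} $C$ if $\alpha\cap C\neq\emptyset$. A classical model of $\Gamma$ is a total valuation meeting all its clauses. Valuations are another notation for the 3-partitions of \cite{WD}, whose satisfaction relation reads
\begin{equation}\label{sat}
\alpha\models C\ \iff\ \alpha\text{ meets }C,\text{ or }\alpha\text{ is not total and does not touch }C.
\end{equation}

\section{Semantics of infinitary inconsistency}\label{semantics}

A valuation satisfies all clauses of $\Gamma$ iff it meets each one that it touches. In satisfiability theory such a valuation is called an \emph{autarky} of $\Gamma$ \cite{MS,Kull}. The closed semikernels are instances of this notion.

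\begin{Fact}\label{aut}
For every graph $G$, the map $S\mapsto\alpha_S=S\cup\ovr{A^-_G(S)}$ is a bijection from the closed semikernels of $G$ onto the autarkies of $\cthr(G)$, and $\at(\alpha_S)=A^-_G[S]$.
\end{Fact}
\begin{Proof}
Let $S$ be a closed semikernel. Then $\alpha_S$ is a valuation, and we must show that it meets each clause in which it makes some literal false. If the clause is $\{\ovr x,\ovr y\}$, with $y\in A_G(x)$, then one of $x,y$ is in $S$, so the other is in $A_G(S)\cup A^-_G(S)=A^-_G(S)$. If the clause is $\{x\}\cup A_G(x)$, then one of its members is in $A^-_G(S)$, so $x\in A^-_G[S]$, as $S$ is closed. Thus $x$ or one of its out-neighbours is in $S$.

Conversely, let $\alpha$ be an autarky, with true atoms $S$ and false atoms $F$. The negative clauses give $A_G(S)\cup A^-_G(S)\subseteq F$, and the positive ones give $F\subseteq A^-_G(S)$. So $S$ is a semikernel and $\alpha=\alpha_S$. If $x$ has an out-neighbour in $A^-_G[S]$, then $\alpha$ touches, and hence meets, $\{x\}\cup A_G(x)$. Thus $x\in A^-_G[S]$, and $S$ is closed.
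\end{Proof}

For any theory $\Gamma$, we therefore let $\Mod(\Gamma)$ consist of the autarkies $\alpha$ with $\at(\alpha)$ maximal, and we call these its \emph{models}. We write $\Gamma\models C$ if every model satisfies $C$. For graphs, both notions are those of \cite{WD}. Put
\[
\ok=\bigcup\{\at(\alpha)\mid\alpha\text{ is an autarky of }\Gamma\},\qquad \bad=G\setminus\ok ,
\]
and call the atoms in $\bad$ \emph{paradoxical}. Here these sets are defined semantically, whereas \cite{WD} defines them by provability.

For finite theories, it is known that maximal autarkies have a common domain, and that the remaining atoms are those usable in resolution refutations.\footnote{This is Kullmann's duality theorem \cite[Theorem 3.16]{Kull}; see also \cite{KMS}. By Fact \ref{aut}, it is a close relative of the results of \cite{WD}, and Theorem \ref{main} can also be read as its extension to arbitrary infinite clauses.} The usual proof of the first claim, by composing autarkies, needs only Zorn's lemma to work in general.

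\begin{Theorem}\label{unique}
For every theory $\Gamma$, each autarky extends to a model, and $\at(\alpha)=\ok$ for each model $\alpha$. In particular, $\Mod(\Gamma)\neq\emptyset$.
\end{Theorem}
\begin{Proof}
For autarkies $\alpha,\beta$, let $\alpha\circ\beta$ consist of $\alpha$ and the literals of $\beta$ whose atoms lie outside $\at(\alpha)$. This is an autarky. Indeed, a clause touched by $\alpha$ is met by $\alpha$, and a clause touched only by $\beta$ is met by $\beta$ in a literal which is retained.

The union of a chain of autarkies is an autarky, so each autarky, including $\emptyset$, extends to one which is maximal under inclusion. If $\alpha$ is such, then $\alpha\circ\beta=\alpha$ for every autarky $\beta$, so $\at(\alpha)=\ok$. Hence the models are exactly the autarkies with this set of atoms.
\end{Proof}

Thus $\ok$ is the maximal consistent subdiscourse, and $\bad=\emptyset$ iff $\Gamma$ has a classical model.

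We shall need to divide $\bad$ into connected pieces. Call two atoms \emph{linked} if they occur together in a clause $C\in\Gamma$ with $\at(C)\subseteq\bad$. The classes of the equivalence relation which this generates on $\bad$ are the \emph{paradoxical components} of $\Gamma$. For such a component $X$, let $\Gamma_X=\{C\in\Gamma\mid\at(C)\subseteq X\}$, regarded as a theory over $X$. It contains every clause linking two atoms of $X$.

\begin{Fact}\label{lean}
If $X$ is a paradoxical component of $\Gamma$, then $\emptyset$ is the only autarky of $\Gamma_X$.
\end{Fact}
\begin{Proof}
Let $\beta$ be an autarky of $\Gamma_X$ and $\alpha\in\Mod(\Gamma)$. A clause of $\Gamma$ touched by $\beta$ but not by $\alpha$ has only paradoxical atoms, one of them in $X$. It belongs therefore to $\Gamma_X$ and is met by $\beta$. So $\alpha\cup\beta$ is an autarky of $\Gamma$, and $\at(\beta)\subseteq\ok\cap X=\emptyset$.
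\end{Proof}

\section{Reasoning with infinite clauses}\label{reasoning}

The system $\RES^\infty$ starts from the clauses of $\Gamma$ and the axioms $\{x,\ovr x\}$, for $x\in G$. It has one rule, in which $I$ and all $J_i$ are nonempty sets:
\[
(R)\qquad
\frac{\Gamma\vdash A_i\cup\{a_{i,j}\mid j\in J_i\}\ \ (i\in I)
\qquad\quad
\Gamma\vdash B_f\cup\{\ovr{a_{i,f(i)}}\mid i\in I\}\ \ \bigl(f\in\prod_{i\in I}J_i\bigr)}
{\Gamma\vdash\bigcup_i A_i\ \cup\ \bigcup_f B_f}
\]
Proofs are well-founded trees. The premises on the left are \emph{main}, those on the right are \emph{side} premises, the literals $a_{i,j}$ are \emph{pivots}, and $|I|$ is the \emph{rank} of the inference. Pivots need not be distinct and the unions need not be disjoint, so a literal resolved upon may be retained. For $\kappa>1$, the fragment $\RES^{<\kappa}$ admits only ranks below $\kappa$. We write $\vdash_1$ for provability using only rank one, where the rule is simultaneous resolution, of the kind used in \cite{RIP}:
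\[
(R_1)\qquad
\frac{\Gamma\vdash A\cup\{a_j\mid j\in J\}\qquad\Gamma\vdash B_j\cup\{\ovr{a_j}\}\ \ (j\in J)}
{\Gamma\vdash A\cup\bigcup_jB_j}
\]
For $|J|=1$ this is ordinary resolution. Taking as main premises the axioms for a nonempty set $Z$ of atoms, with both literals as pivots, gives another special case, of rank $|Z|$:
\[
(R_Z)\qquad
\frac{\Gamma\vdash B\cup\ovr\tau\quad\text{for every valuation $\tau$ with }\at(\tau)=Z}{\Gamma\vdash B}
\]

\begin{Example}
In $\cthr(\mathbf Y)$ from Example \ref{yablo}, the main premise $\{y_j\mid j>i\}$ and the side premises $\{\ovr{y_i},\ovr{y_j}\}$ give $\ovr{y_i}$. Resolving these units with $\{y_j\mid j\geq i\}$ gives $y_i$. We then obtain $\ovr b$, $a$ and $\ovr{a'}$, which describe the only model.
\end{Example}

Each side premise of $(R)$ must contain the complements of \emph{all} chosen pivots. Classically, some of them would do, but that would bring back explosion. For $\Gamma=\{\{x\},\{\ovr x\},\{s,t\}\}$, the main premises $\{x\}$ and $\{s,t\}$, with pivots $x$ and $t$, and the incomplete side premise $\{\ovr x\}$ would yield $s$, which fails in the model $\{\ovr s,t\}$. As stated, the rule is sound for every valuation.

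\begin{Fact}\label{sound}
A valuation satisfying the premises of $(R)$ satisfies its conclusion. Hence, if $\Gamma\vdash C$, then every autarky of $\Gamma$ satisfies $C$.
\end{Fact}
\begin{Proof}
Suppose that $\alpha$ satisfies the premises and does not meet the conclusion. Each main premise touched by $\alpha$ is then met in a pivot. Choose $f$ so that $a_{i,f(i)}\in\alpha$ whenever $\alpha$ touches the $i$-th main premise. For the other $i$, the atom of $a_{i,f(i)}$ is outside $\at(\alpha)$. So $\alpha$ does not meet the side premise for $f$, and hence does not touch it. By the choice of $f$, it touches no main premise.

Thus $\alpha$ is not total and contains no $\ovr{a_{i,j}}$. It meets therefore no side premise, and so touches none. Touching no premise, it does not touch the conclusion, which it satisfies by (\ref{sat}). The second claim follows by induction, since every valuation satisfies the axioms.
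\end{Proof}

We need two closure properties of provability. The first will serve in place of weakening.

\begin{Fact}\label{closure}
For every theory $\Gamma$:
\begin{enumerate}
\item If $J\neq\emptyset$ and the clauses $C_j$, $j\in J$, have a common literal and satisfy $\Gamma\vdash_1C_j$, then $\Gamma\vdash_1\bigcup_jC_j$.
\item If $\Gamma\cup C^-\vdash D$, then $\Gamma\vdash D'$ for some $D'$ with $D\subseteq D'\subseteq D\cup C$, by a proof with the same ranks.
\end{enumerate}
\end{Fact}
\begin{Proof}
1. Let $l$ be the common literal. Apply $(R_1)$ with $A=\{l\}$, $a_j=\ovr l$ and $B_j=C_j$ for all $j$. The main premise is an axiom and the side premises are the $C_j$.

2. Use induction on the proof. Replace an assumption $\{\ovr c\}\in C^-$ by the axiom $\{c,\ovr c\}$. At an inference, keep the pivots and put the additional literals of the premises into the sets $A_i$ and $B_f$.
\end{Proof}

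To prove a paradoxical literal by $(R_Z)$, we need the entire clause $\ovr\tau$ for each valuation $\tau$ of its component. Inconsistency provides only some subclause of $\ovr\tau$. The next lemma closes this gap, by showing that any literals which resolution fails to collect would give a nonempty autarky.

\begin{Lemma}\label{key}
Let $X$ be a paradoxical component of $\Gamma$.
\begin{enumerate}
\item $\Gamma_X\vdash_1\ovr\tau$ for every valuation $\tau$ with $\at(\tau)=X$.
\item $\Gamma_X\vdash l$ for every literal $l$ over $X$, by a proof with ranks at most $|X|$.
\end{enumerate}
\end{Lemma}
\begin{Proof}
1. Put $F=\ovr\tau$. It contains exactly one literal over each atom of $X$. In this part, ``provable'' refers to $\Gamma_X\vdash_1$. Let $W$ be the union of all provable subclauses of $F$. For $l\in W$, let $M(l)$ be the union of those which contain $l$. By Fact \ref{closure}.1, $M(l)$ is provable. If $m\in M(l)$, then $M(l)\subseteq M(m)$, so $l\in M(m)$ and $M(m)=M(l)$. The sets $M(l)$ thus partition $W$, and we call them blocks. Each nonempty provable subclause of $F$ lies within one block.

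\smallskip\noindent
(a) \emph{If $C\in\Gamma_X$ and $\ovr p\in W$ for all $p\in C\setminus F$, then the literals of $F$ over $\at(C)$ all lie in one block.}

If $C\subseteq F$, then $C$ itself is a provable subclause of $F$. Otherwise, apply $(R_1)$ to the main premise $C$, with $A=C\cap F$ and pivots $p\in C\setminus F$, and to the side premises $B_p=M(\ovr p)$, in which $\ovr p$ is retained. The conclusion
\[
(C\cap F)\ \cup\bigcup_{p\in C\setminus F}M(\ovr p)
\]
is a provable subclause of $F$, and it contains every literal of $F$ over $\at(C)$.

\smallskip\noindent
(b) $W=F$.

Let $\beta=\ovr{F\setminus W}$, and suppose that $\beta$ does not meet a clause $C\in\Gamma_X$. For $p\in C\setminus F$, we have $\ovr p\in F$ and $p\notin\beta$, so $\ovr p\in W$. By (a), $\at(C)\subseteq\at(W)$, so $\beta$ does not touch $C$. Hence $\beta$ is an autarky of $\Gamma_X$, and it is empty by Fact \ref{lean}.

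\smallskip
By (b), the assumption of (a) holds for all $C\in\Gamma_X$. The literals of $F$ over two linked atoms are therefore in the same block. Since $X$ is a component, there is only one block. It equals $F$, which is thus provable.

\smallskip
2. Let $x$ be the atom of $l$ and $Z=X\setminus\{x\}$. By 1, $\{l\}\cup\ovr\tau$ is provable for every valuation $\tau$ with $\at(\tau)=Z$. If $Z=\emptyset$, this is the claim. Otherwise apply $(R_Z)$.
\end{Proof}

We state completeness in a form which keeps track of individual literals. Say that $l\in C$ is \emph{secured in $C$} if every autarky of $\Gamma$ containing $\ovr l$ meets $C$. A nonempty clause is satisfied by all autarkies iff all its literals are secured in it.

\begin{Fact}\label{secured}
If $l$ is secured in $C$, then its atom is paradoxical in $\Gamma\cup C^-$.
\end{Fact}
\begin{Proof}
An autarky of $\Gamma\cup C^-$ is an autarky of $\Gamma$ which does not meet $C$. So it contains neither $l$ nor, as $l$ is secured, $\ovr l$.
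\end{Proof}

\begin{Theorem}\label{main}
For every theory $\Gamma$, with clauses of any cardinalities:
\begin{enumerate}
\item A literal $l\in C$ is secured in $C$ iff $\Gamma\vdash B$ for some $B$ with $l\in B\subseteq C$.
\item $\Mod(\Gamma)\neq\emptyset$, and every $\alpha\in\Mod(\Gamma)$ has
$G\setminus\at(\alpha)=\bad=\{x\in G\mid\Gamma\vdash x\text{ and }\Gamma\vdash\ovr x\}$.
\item $\Gamma$ has no classical model iff $\Gamma\vdash\ecl$.
\end{enumerate}
In particular, every graph $G$ has a model and, for all $S\in\Mod(G)$,
\[
G\setminus A^-_G[S]=\{x\in G\mid\cthr(G)\vdash x\text{ and }\cthr(G)\vdash\ovr x\}.
\]
\end{Theorem}
\begin{Proof}
1. If $l\in B\subseteq C$ and $\Gamma\vdash B$, then an autarky containing $\ovr l$ touches $B$, so it meets $B$ by Fact \ref{sound}. Conversely, let $l$ be secured in $C$. By Fact \ref{secured} and Lemma \ref{key}.2, $\Gamma\cup C^-\vdash l$. Fact \ref{closure}.2 gives the required $B$.

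2. By Theorem \ref{unique}, only the last equality remains. A literal $l$ over a paradoxical atom is vacuously secured in $\{l\}$, so it is provable by 1. If both $x$ and $\ovr x$ are provable, then no autarky contains either of them, by Fact \ref{sound}.

3. If there is no classical model, then some $x$ is paradoxical, and resolving $x$ with $\ovr x$ gives $\ecl$. The converse follows from Fact \ref{sound}, as no total valuation satisfies $\ecl$.

The statement about graphs is 2, read through Fact \ref{aut}.
\end{Proof}

The description of the consequence relation given in \cite{WD} now extends to all theories.

\begin{Corollary}\label{conseq}
For every theory $\Gamma$ and clause $A$, we have $\Gamma\models A$ iff
\begin{itemize}
\item[(i)] $\at(A)\subseteq\bad\neq\emptyset$, or
\item[(ii)] $\Gamma\vdash B$ for some nonempty $B\subseteq A$ with $\at(B)\subseteq\ok$.
\end{itemize}
\end{Corollary}
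\begin{Proof}
$\Leftarrow$) Case (i) follows from (\ref{sat}) and Theorem \ref{unique}. In case (ii), each model touches $B$, so it meets $B$ by Fact \ref{sound}.

$\Rightarrow$) Let $C$ consist of the literals of $A$ over $\ok$. If $C$ is empty, then a model satisfies $A$ without meeting it. It is thus not total, which gives (i). Otherwise every model touches $A$, and so meets $C$.

Take $\varphi\in\Mod(\Gamma\cup C^-)$. It is an autarky of $\Gamma$ not meeting $C$. If $\at(C)\subseteq\at(\varphi)$, then $\ovr C\subseteq\varphi$, and an extension of $\varphi$ to a model of $\Gamma$ would not meet $C$. So the atom of some $l\in C$ is outside $\at(\varphi)$, and hence paradoxical in $\Gamma\cup C^-$. An autarky of $\Gamma$ which does not meet $C$ is an autarky of $\Gamma\cup C^-$, so it does not contain $\ovr l$. Thus $l$ is secured in $C$, and Theorem \ref{main}.1 gives (ii).
\end{Proof}

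In \cite{WD}, two restricted forms of weakening are added to resolution. One extends any provable clause containing a nonparadoxical atom, and the other admits any nonempty clause over provably paradoxical atoms. Both preserve satisfaction in models. By the corollary and Theorem \ref{main}, $\RES^\infty$ with these two rules proves $A$ exactly when $\Gamma\models A$.

\section{Reasoning with bounded ranks}\label{bounded}

Call a fragment $\RES^{<\kappa}$ \emph{complete for $\Gamma$} if Theorem \ref{main}.1 holds for $\Gamma$, for all $C$ and $l$, with provability in that fragment. The rest of the theorem and Corollary \ref{conseq} were derived from point 1, so they then hold for the fragment too.

We first show that finite clauses, and countably many infinite ones, require no distributivity. The argument combines the removal of provably paradoxical atoms, as in \cite{RIP,WD}, with the method of Rasiowa and Sikorski \cite{RS}. An atom is \emph{fixed} in $\Gamma$ if it occurs in a unit clause of $\Gamma$.

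\begin{Lemma}\label{one}
Suppose that only countably many infinite clauses of $\Gamma$ contain an atom which is not fixed. Then $\Gamma\vdash_1x$ and $\Gamma\vdash_1\ovr x$ for every $x\in\bad$.
\end{Lemma}
\begin{Proof}
Let $N=\{x\mid\Gamma\vdash_1x\text{ and }\Gamma\vdash_1\ovr x\}$. It suffices to find an autarky $\alpha$ with $\at(\alpha)=G\setminus N$. Call a clause $D$ \emph{clean} if it is nonempty, has no atom in $N$, and $\Gamma\vdash_1D$. For $C\in\Gamma$, let $C^*$ be $C$ without its literals over $N$. These can be resolved away by $(R_1)$, so $C^*$ is empty or clean.

Call a finite set $p$ of literals over $G\setminus N$ \emph{good} if $\ovr p$ includes no clean clause. The empty set is good. Good sets are valuations, because the axioms over $G\setminus N$ are clean. We claim:
\begin{equation}\label{ext}
\text{if $p$ is good and $D$ is clean, then $p\cup\{d\}$ is good for some $d\in D$.}
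\end{equation}
Otherwise, each $d\in D$ has a clean $E_d\subseteq\ovr p\cup\{\ovr d\}$, and $\ovr d\in E_d$ since $p$ is good. By $(R_1)$, we prove $\bigcup_d(E_d\setminus\{\ovr d\})\subseteq\ovr p$. As $p$ is good, this clause is empty. So $\Gamma\vdash_1\ovr d$ for every $d\in D$. Fixing one $d$ and resolving away all other literals of $D$ gives also $\Gamma\vdash_1d$. The atom of $d$ is then in $N$, a contradiction.

By (\ref{ext}), there are good sets $p_0\subseteq p_1\subseteq\dots$ whose union $p$ meets each nonempty $C^*$ arising from the countably many exceptional clauses. Let $\Delta$ consist of the units $\{l\}$, for $l\in p$, and the nonempty $C^*$, for finite $C\in\Gamma$. Any finitely many clauses of $\Delta$ are met by a good extension of some $p_n$, again by (\ref{ext}). By propositional compactness, some valuation $\alpha$ with $\at(\alpha)=G\setminus N$ meets all clauses of $\Delta$.

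Let $\alpha$ touch $C\in\Gamma$, so that $C^*$ is clean. If $C$ is finite or exceptional, $\alpha$ meets it by construction. Otherwise all its atoms are fixed. By (\ref{ext}), $\{d\}$ is good for some $d\in C^*$. Then $\{\ovr d\}\notin\Gamma$, so $\{d\}\in\Gamma$. Hence $\{d\}\in\Delta$ and $d\in\alpha$. Thus $\alpha$ is an autarky.
\end{Proof}

\begin{Theorem}\label{few}
Suppose that $\at(C)\subseteq Y$ for all but countably many infinite clauses $C\in\Gamma$, and let $\kappa>\max(1,|Y|)$. Then $\RES^{<\kappa}$ is complete for $\Gamma$. In particular, rank one is complete for every graph with countably many vertices of infinite out-degree, whatever its size and out-degrees.
\end{Theorem}
\begin{Proof}
The assumption is preserved when unit clauses are added. By Facts \ref{secured} and \ref{closure}.2, it suffices therefore to prove, in $\RES^{<\kappa}$, each literal $l$ over a paradoxical atom $x$. Let $X$ be the component of $x$, and let $Z=(Y\cap X)\setminus\{x\}$.

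Take any valuation $\tau$ with $\at(\tau)=Z$, and put $E=\{l\}\cup\ovr\tau$. In $\Gamma_X\cup E^-$, all atoms of $Y\cap X$ are fixed, and all atoms of $X$ are paradoxical by Fact \ref{lean}. By Lemma \ref{one} and Fact \ref{closure}.2, each literal $m$ over $X$ has some $B_m\subseteq E$ with $\Gamma_X\vdash_1B_m\cup\{\ovr m\}$.

Extend $E$ to a clause $F$ with exactly one literal over each atom of $X$. By Lemma \ref{key}.1, $\Gamma_X\vdash_1F$. Resolving away the literals $m\in F\setminus E$, if any, with the side premises $B_m\cup\{\ovr m\}$ gives $\Gamma_X\vdash_1E$. If $Z=\emptyset$, then $E=\{l\}$. Otherwise, as $\tau$ was arbitrary, $(R_Z)$ yields $l$.

The last claim is the case $Y=\emptyset$, $\kappa=2$.
\end{Proof}

For lower bounds we use a version of the consistency properties of infinitary logic; see \cite{SV} for these and their relation to forcing. Given a family $\PP$ of valuations, call a clause \emph{dense} if each member of $\PP$ extends to a member meeting it. For an infinite regular $\lambda$, a \emph{$\lambda$-approximation} of $\Gamma$ is a nonempty $\PP$ such that every chain of fewer than $\lambda$ members has an upper bound in $\PP$, and all axioms and all clauses of $\Gamma$ are dense.

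\begin{Fact}\label{dense}
If $\Gamma$ has a $\lambda$-approximation, then $\RES^{<\lambda}$ does not prove $\ecl$ from $\Gamma$. This remains so after adding all classically valid inferences between clauses with fewer than $\lambda$ premises, such as weakening.
\end{Fact}
\begin{Proof}
As $\ecl$ is not dense, it suffices to show that inferences preserve density. By transfinite recursion, any $p\in\PP$ extends to some $q\in\PP$ meeting all clauses in a given family of fewer than $\lambda$ dense ones.

For $(R)$, let $q$ meet all main premises. If it meets no $A_i$, then it contains the pivots $a_{i,f(i)}$, $i\in I$, for some $f$. An extension of $q$ meeting the side premise for $f$ must then meet $B_f$.

For a classically valid inference with conclusion $E$, let $q$ meet all premises. If $E$ includes an axiom, it is dense. Otherwise $q$ meets $E$, for else $q\cup\ovr E$ would extend to a total valuation meeting the premises but not $E$.
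\end{Proof}

Counterexamples can be turned into graphs by a standard construction. For a theory $\Gamma$, let $H_\Gamma$ have a vertex $v_l$ for each literal $l$ and a vertex $w_C$ for each $C\in\Gamma$. Its edges are $v_l\to v_{\ovr l}$, the loops $w_C\to w_C$, and $w_C\to v_l$ for $l\in C$. The out-degrees are thus $1$ and $|C|+1$.

\begin{Fact}\label{graph}
If $\Gamma$ has no classical model, then $H_\Gamma$ has no kernel. If $\Gamma$ has a $\lambda$-approximation, then so has $\cthr(H_\Gamma)$.
\end{Fact}
\begin{Proof}
A kernel $K$ contains exactly one of $v_l,v_{\ovr l}$. It contains no $w_C$, and hence, for each $C$, some $v_l$ with $l\in C$. So $\{l\mid v_l\in K\}$ is a classical model of $\Gamma$.

Given a $\lambda$-approximation, replace each member $p$ by
\[
\hat p=\{\ovr{w_C}\mid C\in\Gamma\}\cup\{v_l\mid l\in p\}\cup\{\ovr{v_l}\mid\ovr l\in p\}.
\]
This is a valuation, and $\hat p\subseteq\hat q$ iff $p\subseteq q$. Every $\hat p$ meets the clauses containing some $\ovr{w_C}$. It meets the positive clause of $w_C$ when $p$ meets $C$. Each remaining clause or axiom concerns one pair $v_l,v_{\ovr l}$, and is met when $p$ contains $l$ or $\ovr l$.
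\end{Proof}

\begin{Example}\label{pigeon}
Let $\lambda$ be infinite and regular. Take atoms $x_{\xi,\eta}$, for $\xi<\lambda^+$ and $\eta<\lambda$, and the pigeonhole clauses
\[
\{x_{\xi,\eta}\mid\eta<\lambda\}\qquad\text{and}\qquad\{\ovr{x_{\xi,\eta}},\ovr{x_{\xi',\eta}}\}\quad(\xi\neq\xi').
\]
A classical model would give an injection of $\lambda^+$ into $\lambda$. For each partial injection $h$ of size below $\lambda$, take the valuation of the atoms $x_{\xi,\eta}$ with $\xi\in\mathrm{dom}(h)$ which makes $x_{\xi,\eta}$ true iff $h(\xi)=\eta$. These valuations form a $\lambda$-approximation, since $\lambda$ is regular and $h$ can be extended to any further $\xi$. Facts \ref{graph} and \ref{dense} give a graph with $\lambda^+$ vertices and out-degrees at most $\lambda$, which has no kernel and is not refuted by $\RES^{<\lambda}$.
\end{Example}

So no bound on ranks serves all graphs. For $\lambda=\omega$, we get a countably branching graph with $\aleph_1$ vertices which has paradoxical atoms, none of them detected with finite ranks. The countability assumption in Theorem \ref{few} is therefore optimal.

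It remains to ask what happens if only the out-degrees are bounded. Let $\delta\leq\kappa$ be uncountable cardinals. Following Bagaria and Magidor \cite{BM}, $\kappa$ is \emph{$\delta$-strongly compact} if every $\kappa$-complete proper filter, on any set, extends to a $\delta$-complete ultrafilter. For $\delta=\kappa$ this is strong compactness. An ultrafilter on $\lambda$ is \emph{uniform} if all its members have size $\lambda$. An ultrafilter on $P_\kappa(T)=\{s\subseteq T\mid|s|<\kappa\}$ is \emph{fine} if it contains $\{s\mid t\in s\}$ for each $t\in T$. We use the following known equivalences; the third condition is Usuba's extension of a theorem of Ketonen.

\begin{Fact}[{\cite[Theorems 1.2 and 1.7]{Usuba}}]\label{usuba}
For uncountable $\delta\leq\kappa$, the following are equivalent:
\begin{itemize}
\item[(a)] $\kappa$ is $\delta$-strongly compact;
\item[(b)] $P_\kappa(T)$ carries a fine $\delta$-complete ultrafilter whenever $|T|\geq\kappa$;
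\item[(c)] every regular $\lambda\geq\kappa$ carries a uniform $\delta$-complete ultrafilter.
\end{itemize}
\end{Fact}

When (c) fails at $\lambda$, we can imitate Example \ref{pigeon} with short clauses. Choosing an element of $\lambda$ takes a long clause. Choosing a $\delta$-complete ultrafilter on $\lambda$ takes only short ones, as is well known, and now such an ultrafilter determines at least a bounded subset of $\lambda$. We use a contradiction for which bounds are enough.

\begin{Lemma}\label{short}
Let $\delta\leq\lambda$ be regular and uncountable, and suppose that $\lambda$ carries no uniform $\delta$-complete ultrafilter. Then some theory with all clauses of size below $\delta$ has a $\lambda$-approximation but no classical model.
\end{Lemma}
\begin{Proof}
(a) \emph{$\lambda^+$ carries no uniform $\delta$-complete ultrafilter either.} This is known, see \cite{KP}, and we include the argument. Suppose that $U$ is one. Every function from $\lambda^+$ to $\lambda$ is bounded below $\lambda$ on a set in $U$, since the image of $U$ is not uniform and $\lambda$ is regular.

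Fix injections $e_\gamma:\gamma\to\lambda$, for $\gamma<\lambda^+$. For each $\xi<\lambda^+$, the value $e_\gamma(\xi)$ is defined for almost all $\gamma$, so there is $b_\xi<\lambda$ with $e_\gamma(\xi)<b_\xi$ for almost all $\gamma$. Choose distinct $\xi_\eta$, $\eta<\lambda$, with the same bound $b$. Almost every $\gamma$ exceeds all $\xi_\eta$. For such $\gamma$, the set $\{\eta\mid e_\gamma(\xi_\eta)<b\}$ has size below $\lambda$, so it has an upper bound $g(\gamma)<\lambda$. Take $\eta<\lambda$ with $g(\gamma)<\eta$ for almost all $\gamma$. Then $e_\gamma(\xi_\eta)\geq b$ for almost all $\gamma$, a contradiction.

\smallskip\noindent
(b) \emph{The theory.} Take distinct indices $r_\xi$, for $\xi<\lambda^+$, and $c_\eta$, for $\eta<\lambda$. The range $R_t$ of an index $t$ is $\lambda$ if $t=r_\xi$, and $\lambda^+$ if $t=c_\eta$. There is an atom $[t\in Y]$ for each $t$ and each $Y\subseteq R_t$. We write $[t\leq\nu]$ when $Y=\nu+1$. For $\nu\in R_t$, let $\pi(t,\nu)$ be the valuation of the atoms of $t$ which makes $[t\in Y]$ true iff $\nu\in Y$. The theory consists of
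\begin{itemize}
\item[(U)] all clauses of size below $\delta$, over the atoms of a single $t$, which are met by $\pi(t,\nu)$ for every $\nu\in R_t$;
\item[(L)] the clauses $\{\ovr{[r_\xi\leq\eta]},\ \ovr{[c_\eta\leq\xi]}\}$, for $\xi<\lambda^+$ and $\eta<\lambda$.
\end{itemize}

\noindent
(c) \emph{There is no classical model.} Given one, let $U_t$ consist of those $Y$ for which $[t\in Y]$ is true. The clauses (U) ensure that $U_t$ omits $\emptyset$, contains each set or its complement, and is closed under supersets and under intersections of fewer than $\delta$ sets. So it is a $\delta$-complete ultrafilter on the regular cardinal $R_t$. By the assumption and (a), it contains a bounded set. Hence there is $b(t)\in R_t$ such that $[t\leq\nu]$ is true whenever $b(t)\leq\nu\in R_t$. Let $\xi=\sup_{\zeta<\lambda}b(c_\zeta)$, which is below $\lambda^+$, and let $\eta=b(r_\xi)$. The clause (L) for $\xi$ and $\eta$ is false.

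\smallskip\noindent
(d) \emph{There is a $\lambda$-approximation.} Consider the functions $h$, defined on fewer than $\lambda$ indices, with $h(t)\in R_t$, and such that
\[
h(r_\xi)>\eta\quad\text{or}\quad h(c_\eta)>\xi\qquad\text{whenever }r_\xi,c_\eta\in\mathrm{dom}(h).
\]
They are closed under unions of chains of size below $\lambda$. Each can be extended to any new index. For $r_\xi$, choose a value above all $\eta$ with $c_\eta\in\mathrm{dom}(h)$, and for $c_\eta$, a value above all $\xi$ with $r_\xi\in\mathrm{dom}(h)$. Both choices are possible by regularity.

Put $p_h=\bigcup_{t\in\mathrm{dom}(h)}\pi(t,h(t))$. Then $p_h\subseteq p_{h'}$ iff $h\subseteq h'$. An axiom, or a clause in (U) or (L), involves at most two indices, and $p_h$ meets it whenever these are in $\mathrm{dom}(h)$. So the $p_h$ form a $\lambda$-approximation.
\end{Proof}

\begin{Theorem}\label{compact}
Let $\delta$ be regular and uncountable, and let $\kappa\geq\delta$. The following are equivalent:
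\begin{enumerate}
\item $\kappa$ is $\delta$-strongly compact.
\item $\RES^{<\kappa}$ is complete for every theory with all clauses of size below $\delta$.
\item $\RES^{<\kappa}$ proves $\ecl$ from $\cthr(G)$, for every graph $G$ with all out-degrees below $\delta$ and no kernel.
\end{enumerate}
\end{Theorem}
\begin{Proof}
$1\Rightarrow2$. This class of theories is closed under adding unit clauses. By Facts \ref{secured} and \ref{closure}.2, it suffices to prove both literals over each atom $x$ which is paradoxical in such a theory $\Gamma$.

We claim that $x$ is paradoxical in some $s\in P_\kappa(\Gamma)$. This is trivial if $|\Gamma|<\kappa$. Otherwise, let $U$ be a fine $\delta$-complete ultrafilter on $P_\kappa(\Gamma)$, and suppose that each $s$ has an autarky $\alpha_s$ with $x\in\at(\alpha_s)$. Then
\[
\alpha=\{l\mid\{s\mid l\in\alpha_s\}\in U\}
\]
is a valuation with $x\in\at(\alpha)$. Let $\alpha$ touch $C\in\Gamma$. For almost all $s$, we have $C\in s$ and $\alpha_s$ touches $C$, so $\alpha_s$ meets $C$. Since $|C|<\delta$, a single literal of $C$ lies in almost all $\alpha_s$, and hence in $\alpha$. So $\alpha$ is an autarky of $\Gamma$, although $x$ is paradoxical. This proves the claim.

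Fewer than $\kappa$ atoms occur in this $s$. If $\delta<\kappa$, there are at most $|s|\cdot\delta$ of them, and if $\delta=\kappa$, regularity applies. An atom not occurring in $s$ is not paradoxical in $s$, so the component of $x$ has size below $\kappa$. Now apply Lemma \ref{key}.2 to $s$.

$2\Rightarrow3$. The clauses of $\cthr(G)$ have size below $\delta$, and completeness gives Theorem \ref{main}.3 for the fragment.

$3\Rightarrow1$. If 1 fails, then by Fact \ref{usuba} some regular $\lambda\geq\kappa$ carries no uniform $\delta$-complete ultrafilter. Let $\Gamma$ be the theory from Lemma \ref{short}. By Facts \ref{graph} and \ref{dense}, $H_\Gamma$ has no kernel and is not refuted even by $\RES^{<\lambda}$. Its out-degrees are below $\delta$, so 3 fails.
\end{Proof}

By Fact \ref{dense}, the last implication holds even if all classically valid inferences with fewer than $\kappa$ premises are allowed in 3. The need for a large cardinal is thus not caused by the absence of weakening. Taking $\delta=\kappa$ and $\delta=\omega_1$, we obtain:

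\begin{Corollary}
For regular uncountable $\kappa$, $\RES^{<\kappa}$ is complete for all graphs with out-degrees below $\kappa$ iff $\kappa$ is strongly compact. Some $\RES^{<\kappa}$ is complete for all countably branching graphs iff there is an $\omega_1$-strongly compact cardinal.
\end{Corollary}

\section{A remark on infinitary relevance}\label{relevance}

Two relevance properties observed in \cite{WD} hold also for $\RES^\infty$. First, the atoms of a clause provable from $\cthr(G)$ lie in one connected component of the underlying undirected graph. This is true of the axioms and of $\cthr(G)$, and $(R)$ preserves it, because each main premise shares an atom with each side premise. By Theorem \ref{main}.1, a nonempty clause is satisfied by all autarkies iff it is a union of provable clauses. So the only valid step which the system may fail to make is joining clauses which it has already proved.

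Second, \cite{WD} calls a consequence of $\Gamma$ relevant if no nonempty proper subclause of it is a consequence. Every provable clause is a consequence. By Corollary \ref{conseq} and Theorem \ref{main}.2, every nonempty consequence includes a nonempty provable clause. Hence the nonempty relevant consequences are exactly the minimal nonempty provable clauses, for every theory.

One finitary property is lost, since a nonempty provable clause need no longer include a relevant one. Let $\Gamma$ consist of the clauses $\{a_m\mid m\geq n\}$, for $n<\omega$. Its models are the total valuations making infinitely many $a_m$ true. A set of these atoms is therefore a consequence iff it is cofinite, and no such set is minimal.

\begin{thebibliography}{99}

\bibitem{BM} J.~Bagaria and M.~Magidor. On $\omega_1$-strongly compact cardinals. \emph{Journal of Symbolic Logic}, 79:266--278, 2014.

\bibitem{BGW} M.~Bezem, C.~Grabmayer and M.~Walicki. Expressive power of digraph solvability. \emph{Annals of Pure and Applied Logic}, 163:200--213, 2012.

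\bibitem{Cook} R.~Cook. Patterns of paradox. \emph{Journal of Symbolic Logic}, 69:767--774, 2004.

\bibitem{Karp} C.~Karp. \emph{Languages with Expressions of Infinite Length}. North-Holland, 1964.

\bibitem{Kull} O.~Kullmann. Investigations on autark assignments. \emph{Discrete Applied Mathematics}, 107:99--137, 2000.

\bibitem{KMS} O.~Kullmann and J.~Marques-Silva. Computing maximal autarkies with few and simple oracle queries. arXiv:1505.02371, 2015.

\bibitem{KP} K.~Kunen and K.~Prikry. On descendingly incomplete ultrafilters. \emph{Journal of Symbolic Logic}, 36:650--652, 1971.

\bibitem{MS} B.~Monien and E.~Speckenmeyer. Solving satisfiability in less than $2^n$ steps. \emph{Discrete Applied Mathematics}, 10:287--295, 1985.

\bibitem{NL} V.~Neumann-Lara. Semin\'ucleos de una digr\'afica. \emph{Anales del Instituto de Matem\'aticas}, UNAM, 1971.

\bibitem{RS} H.~Rasiowa and R.~Sikorski. A proof of the completeness theorem of G\"odel. \emph{Fundamenta Mathematicae}, 37:193--200, 1950.

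\bibitem{SV} J.~M.~Santiago and M.~Viale. Boolean valued semantics for infinitary logics. arXiv:2112.09416, 2021.

\bibitem{Usuba} T.~Usuba. A note on $\delta$-strongly compact cardinals. arXiv:2001.02124, 2020.

\bibitem{RIP} M.~Walicki. Resolving infinitary paradoxes. \emph{Journal of Symbolic Logic}, 82:709--723, 2017.

\bibitem{WD} M.~Walicki and S.~Dyrkolbotn. Paraconsistency, resolution and relevance. arXiv:1906.03476, 2019. Journal version: Paraconsistent resolution, \emph{Australasian Journal of Logic}, 19(3):96--123, 2022. Our references are to the arXiv version.

\end{thebibliography}

\end{document}
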